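# Beyond Initialization: Activations Decide Whether Feature Learning Changes the RKHS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reproducing kernel Hilbert spaces (RKHSs) of neural kernels are well understood at initialization, but a network that learns features has new kernels after every step. We determine the RKHSs of these trained kernels for fully connected networks with at least two hidden layers, in the infinite-width maximal update (μP) limit. For a class of finitely smooth activations that includes ReLU, LeakyReLU, ELU, SELU and CELU, the neural tangent kernel (NTK) and the feature kernel of every layer have the same Sobolev RKHS after any finite number of SGD steps as at initialization. This holds for all data and all learning rates. In contrast, for GELU, SiLU, softplus, sigmoid and tanh, one large step can add new functions to the RKHS of the NTK. The proof traps the law of a trained neuron between two Gaussian measures, which also gives the exact smoothness of trained neurons.

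## 1 INTRODUCTION

Infinite-width limits come in two kinds. In the kernel regime, training is governed by a fixed NTK (Jacot et al., 2018), and its RKHS describes which functions are learned and how fast. For ReLU networks on the sphere this RKHS is a Sobolev space that does not depend on depth (Bietti and Bach, 2021; Chen and Xu, 2021). Holzmüller and Schölpple (2026) showed that, more generally, it is set by the order of the activation's non-smoothness.

The usual objection to such results is that they describe networks whose features never move. In the μP limit (Yang and Hu, 2021), every layer changes by a non-vanishing amount at each step. One might expect the RKHS to adapt to the data as well. The tools used at initialization cannot settle this, because trained kernels are not rotation invariant and trained preactivations are not Gaussian.

**Contribution.** We show that the answer depends on the activation.

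- For activations such as ReLU, ELU and SELU, the RKHSs of the NTK and of all feature kernels are conserved by SGD in networks with at least two hidden layers (Theorem 4). The learning rates may be arbitrarily large.
- For the common infinitely smooth activations, conservation fails after a single large step (Theorem 5). It can also fail for ReLU with one hidden layer (Example 7).
- In the setting of Theorem 4, the law of each trained neuron lies between multiples of two Gaussian laws. This yields its exact Sobolev smoothness (Theorem 9).

Section 2 defines the limit, Section 3 states the results on kernels, and Section 4 outlines the main proof. Section 5 treats neurons. Sections 6–8 cover implications, related work and open questions. Complete proofs are in the appendix.

## 2 PRELIMINARIES

Inputs lie on $\mathbb S^d\subset\mathbb R^{d+1}$, $d\ge1$, and we write $\tilde x=(x,1)$. The Sobolev space $H^\rho=H^\rho(\mathbb S^d)$ has squared norm $\sum_l(l+1)^{2\rho}\|f_l\|_{L_2}^2$, where $f_l$ is the spherical harmonic component of degree $l$. The RKHS of a kernel $k$ is $\mathcal H_k$. We write $\cong$ when two RKHSs are equal as sets, which makes their norms equivalent.

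**Smoothness.** Let $\mathcal A_j$ be the class of functions that are smooth on $\mathbb R\setminus\{0\}$, have polynomially bounded derivatives of all orders there, and whose one-sided derivatives of order less than $j$ agree at $0$. Following Holzmüller and Schölpple (2026), a function in $\mathcal A_s\setminus\mathcal A_{s+1}$ has *smoothness* $s$.

**Networks.** We describe a hidden layer by a probability space $\Omega_\ell$ of neurons, so that $\mathbb E$ averages over neurons.

**Definition 1 (Network, training and kernels).** A network with $L$ layers has parameters $\theta\in L_2(\Omega_1)^{d+2}$, $a\in L_2(\Omega_{L-1})$ and $b^L\in\mathbb R$. For $2\le\ell\le L-1$ it also has biases $b^\ell\in L_2(\Omega_\ell)$ and bounded operators $W^\ell:L_2(\Omega_{\ell-1})\to L_2(\Omega_\ell)$. The forward and backward passes at an input $x$ are
$$h^1=\theta\cdot\tilde x,\qquad h^\ell=W^\ell\varphi(h^{\ell-1})+b^\ell,\qquad f=\mathbb E[a\,\varphi(h^{L-1})]+b^L,$$
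$$z^{L-1}=a,\qquad g^\ell=\varphi'(h^\ell)z^\ell,\qquad z^{\ell-1}=(W^\ell)^*g^\ell .$$

Step $t$ of SGD uses a fixed finite set $B_t\subset\mathbb S^d$, a learning rate $\eta_t$, and a $C^1$ loss function of the outputs $(f_t(x))_{x\in B_t}$. Let $\chi_t(x)$ be $-\eta_t$ times the derivative of this loss in $f_t(x)$. The step adds
$$\sum_{x\in B_t}\chi_t(x)\Big(g^1_t(x)\tilde x,\ \ g_t^\ell(x)\otimes\varphi(h_t^{\ell-1}(x)),\ \ g_t^\ell(x),\ \ \varphi(h_t^{L-1}(x)),\ \ 1\Big)$$
to $(\theta,W^\ell,b^\ell,a,b^L)$, where $(g\otimes X)Y=g\,\mathbb E[XY]$.

For a random field $X$, put $K[X](x,y)=\mathbb E[X(x)X(y)]$. The *feature kernels* are $\Phi_t^\ell=K[\varphi(h_t^\ell)]$. With $\Phi^0_t(x,y)=x\cdot y$ and $\Gamma_t^\ell=K[g_t^\ell]$, the *NTK* at time $t$ is
$$\Theta_t=1+\Phi_t^{L-1}+\sum_{\ell=1}^{L-1}\Gamma_t^\ell\,(1+\Phi_t^{\ell-1}).$$

**Finite width.** Fix $\sigma_w,\sigma_b>0$. At width $n$, $\Omega_\ell=\{1,\dots,n\}$ carries the uniform measure, and $b_0^L=0$. All other entries start as independent centered Gaussians. Their variance is $\sigma_w^2/n$ in $W^\ell$, $\sigma_w^2$ in $a$ and in the first $d+1$ components of $\theta$, and $\sigma_b^2$ in $b^\ell$ and in the last component of $\theta$. This is SGD in μP.

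**Infinite width.** Let $\Omega_\ell$ be generated by a sequence of independent standard Gaussians. Finitely many of them provide the initial values of $\theta$, $b^\ell$ and $a$ belonging to this layer, with the variances above. Split the rest into two infinite families. Whenever the neighboring hidden layer exists, choose linear isometries
$$U_\ell:L_2(\Omega_{\ell-1})\to L_2(\Omega_\ell),\qquad V_{\ell+1}:L_2(\Omega_{\ell+1})\to L_2(\Omega_\ell)$$
into the closed linear spans of the first and second family, respectively. Set $b_0^L=0$ and
$$W_0^\ell=\sigma_w(U_\ell+V_\ell^*).$$
This is the limit of Yang and Hu (2021) in operator form (cf. Yang and Littwin, 2023). Their convergence theorem excludes discontinuous $\varphi'$, so we prove the following in Appendix F.

**Proposition 2.** *Let $L\ge3$, and let $\varphi$ satisfy Assumption 3 below or have a bounded continuous derivative. For all $t,\ell,x,y$, the width-$n$ values of $f_t(x)$, $\Phi_t^\ell(x,y)$ and $\Theta_t(x,y)$ converge almost surely to their infinite-width values.*

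From now on, all networks have infinite width.

## 3 THE STRUCTURE OF TRAINED KERNELS

**Assumption 3 (Activation function).** The activation $\varphi$ has smoothness $s$ with $1\le s<\infty$, and:

1. $\varphi'$ is bounded.
2. For some $C$ and all $u\ne0$, either $\varphi'(u)=0$ or $|\varphi'(u)|\ge e^{-C(1+|u|)}$.
3. Either $\varphi'$ has no zero in $\mathbb R\setminus\{0\}$, or $|\varphi'|$ is bounded away from zero on a half-line $(u_*,\infty)$.

| Activation | $s$ | RKHS of $\Phi_t^\ell$ | RKHS of $\Theta_t$ |
|---|---|---|---|
| ReLU, LeakyReLU, SELU, ELU ($\alpha\ne1$) | 1 | $H^{(d+3)/2}$ | $H^{(d+1)/2}$ |
| ELU ($\alpha=1$), CELU, softsign | 2 | $H^{(d+5)/2}$ | $H^{(d+3)/2}$ |

*Table 1: Activations satisfying Assumption 3, and their RKHSs at every time $t$.*

**Theorem 4 (Main result).** *Let $L\ge3$ and let $\varphi$ satisfy Assumption 3. For all batches, losses and learning rates, all $t\ge0$ and all $1\le\ell\le L-1$,*
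$$\mathcal H_{\Phi_t^\ell}\cong H^{d/2+s+1/2}(\mathbb S^d),\qquad \mathcal H_{\Theta_t}\cong H^{d/2+s-1/2}(\mathbb S^d).$$

The proof is in Appendix D. The next theorem, proved in Appendix E, shows that finite smoothness matters.

**Theorem 5 (Infinitely smooth activations).** *Let $L\ge3$ and let $\varphi$ be GELU, SiLU, softplus, sigmoid or tanh. Suppose that the vectors $\tilde x$, for those $x\in B_0$ at which the loss has nonzero derivative, span $\mathbb R^{d+2}$. Then for all sufficiently large $\eta_0$,*
$$\mathcal H_{\Theta_1}\not\subset\mathcal H_{\Theta_0}\qquad\text{and}\qquad\mathcal H_{\Phi^1_1}\not\subset\mathcal H_{\Phi^1_0}.$$

**Remark 6 (What is conserved).** Theorem 4 gives a constant $C$ such that $C\Theta_0-\Theta_t$ and $C\Theta_t-\Theta_0$ are positive semidefinite, and likewise for each $\Phi^\ell_t$. The constant depends on the training run and on $t$. Training can therefore make a target much cheaper in norm, but it can neither add a function to the space nor remove one.

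**Example 7 (One hidden layer).** Theorem 4 fails for $L=2$. Take ReLU with $\sigma_w=\sigma_b=1$. Train twice on one input $x_*$, with labels chosen so that $\chi_0=-\chi_1=1/\sqrt2$. A step maps $u=\theta\cdot\tilde x_*$ and $a$ to $u+2\chi a\mathbb 1_{u>0}$ and $a+\chi u_+$.

On the event $N=\{u_0>0,\,u_1>0\}$ we get $u_1=\sqrt2a_1$, and hence $u_2=0$. On $N$, therefore, $\theta_2$ is the projection of $\theta_0$ onto $\tilde x_*^\perp$. This projection is independent of $N$. Thus $\mathcal H_{\Phi^1_2}$ contains
$$\mathbb E[\mathbb 1_N\,\varphi(\theta_2\cdot\tilde x)]=\frac{\mathbb P(N)}{2\sqrt{2\pi}}\,|x-x_*|\sqrt{3+x\cdot x_*}.$$
This function is not differentiable at $x_*$, so it is not in $H^{(d+3)/2}$.

## 4 PROOF SKETCH FOR THE MAIN THEOREM

Write $\rho_j=d/2+j+1/2$ and $r=\rho_s$.

By time $t$, each initial weight operator has been applied to finitely many vectors. Conditioning on the results gives, for $\ell\ge2$,
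$$h_t^\ell(x)=G(x)+\sum_i\xi_if_i(x).$$
Here $G$ is a Gaussian field, and the finitely many $\xi_i$ are sub-Gaussian and independent of $G$. We show that the conditioning does not shrink the RKHS of the covariance, and that all $f_i$ lie in this RKHS. Then $G$ smooths the law of $\xi$, and the law of $h_t^\ell$ is trapped between two Gaussian laws.

In the first layer, the smoothing comes from the backward pass, which supplies new Gaussian randomness at each step. This requires a second hidden layer.

Inequalities between laws give inequalities between kernels. It remains to treat Gaussian fields that are neither isotropic nor smooth.

**Theorem 8 (Theorem C.4 reformulated).** *Let $G$ be a centered Gaussian field whose covariance has RKHS $H^r$ and satisfies conditions (R2) and (R3) of Definition C.1. Then $K[\varphi(G)]$ has RKHS $H^r$, and the RKHS of $K[\varphi'(G)]$ is contained in $H^{r-1}$.*

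Mehler's formula expands these kernels in powers $c^n$ of the correlation of $G$. We estimate $c^n$ on patches of size $n^{-1/2}$ and combine the patches by a Schur test. The two extra conditions pass from each layer to the next, which closes an induction over layers and time.

## 5 SMOOTHNESS OF TRAINED NEURONS

**Theorem 9.** *In the setting of Theorem 4, for all $t$ and $\ell$ there are centered Gaussian fields $G_\pm$ and a constant $C$ with*
$$C^{-1}\operatorname{law}(G_-)\le\operatorname{law}(h_t^\ell)\le C\operatorname{law}(G_+).$$
*For $\ell\ge2$, the covariances of $G_\pm$ have RKHS $H^{d/2+s+1/2}$. In this case the continuous version of $h_t^\ell$ lies in $H^\rho$ with probability one if $\rho<s+1/2$, and with probability zero otherwise.*

The proof is in Appendix D. This extends the sample path result of Holzmüller and Schölpple (2026) from initialization to the hidden layers of trained networks, in every dimension.

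## 6 IMPLICATIONS

Assume the setting of Theorem 4. Let $k_t$ be $\Theta_t$ or $\Phi_t^\ell$, and let $C$ be as in Remark 6.

**Spectra.** For every probability measure $\nu$ on $\mathbb S^d$, the min-max principle gives
$$C^{-1}\lambda_j(k_0,\nu)\le\lambda_j(k_t,\nu)\le C\lambda_j(k_0,\nu)$$
for the eigenvalues of the integral operators on $L_2(\nu)$. The constant does not depend on $\nu$ or $j$, so this includes Gram matrices of every size. For uniform $\nu$, the eigenvalues have order $j^{-1-(2s-1)/d}$ for $\Theta_t$ and $j^{-1-(2s+1)/d}$ for $\Phi_t^\ell$.

**Transfer learning.** Linear probing and linearized fine-tuning are kernel methods with kernels $\Phi_t^\ell$ and $\Theta_t$. For any target $f^*\in L_2(\nu)$, the regularized approximation error
$$\inf_f\ \|f-f^*\|^2_{L_2(\nu)}+\lambda\|f\|^2_{\mathcal H_{k_t}}$$
is within a factor $C$ of its value at $t=0$, uniformly in $\lambda>0$. Standard learning rates for kernel ridge regression are expressed through this error and the eigenvalues. A fixed amount of pretraining changes the decay exponent of neither.

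**Scaling laws.** Bordelon et al. (2024b) argue that feature learning improves scaling exponents for targets outside the initial RKHS. In our setting, such a target stays outside the RKHS at every finite time. The trained function $f_t$ itself stays in $H^{d/2+s+1/2}$. Our results allow an improvement through growth of $C$ with $t$, but rule out a switch to a different spectral exponent at a finite time.

## 7 RELATED WORK

**Kernels at initialization.** Daniely et al. (2016) introduced the Hermite calculus for neural kernels. Bietti and Bach (2021) and Chen and Xu (2021) identified the RKHS for deep ReLU networks. The case $t=0$ of Theorem 4 is, up to normalization, due to Holzmüller and Schölpple (2026). We use their two-layer result as an input, and Lemma C.3 is a variant of their Hermite estimates.

**Feature learning limits.** Mean-field limits for one hidden layer go back to Mei et al. (2018) and Chizat and Bach (2018), among others. Deep limits were derived by Yang and Hu (2021) and Bordelon and Pehlevan (2022). The preprint arXiv:2612.28452 develops operator representations and path regularity for them. The conditioning behind Lemma D.1 is standard (Bayati and Montanari, 2011; Bolthausen, 2014; Yang, 2020).

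The closest result is that of Chen et al. (2025). For a class of $C^2$ activations, they show that μP features on a generic finite training set stay linearly independent. We share their idea of passing non-degeneracy between the forward and backward Gaussian processes. Theorem 4 bounds the kernels from both sides, uniformly over all finite input sets.

**Spectra of trained kernels.** Long (2021), Vyas et al. (2022) and Bordelon et al. (2024a) study trained kernels empirically. Velikanov and Yarotsky (2021) derive eigenvalue asymptotics from diagonal singularities, including for shallow mean-field networks described by a parameter density. We know of no earlier determination of the RKHS of a trained deep network in the feature learning limit.

## 8 CONCLUSION

For deep networks with ReLU-like activations, the Sobolev description of neural kernels remains exact after any finite amount of feature learning. For the usual smooth activations, the RKHS can change in one step.

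**Possible extensions.** We take the width to infinity first and do not control the growth of the constants in $t$ or $d$. Gradient flow and adaptive optimizers are not covered. Neither are activations with unbounded derivative or with kinks away from zero.

## APPENDIX A: OVERVIEW AND NOTATION

Appendices B and C contain the analysis, and Appendix D applies it to training. Appendices E and F prove Theorem 5 and Proposition 2. Assumption 3 is in force through Appendix D.

We write $k\preceq k'$ if $k'-k$ is positive semidefinite, $k\lesssim k'$ if $k\preceq Ck'$ for some $C$, and $k\approx k'$ if both $k\lesssim k'$ and $k'\lesssim k$. For deterministic functions, $(f\otimes g)(x,y)=f(x)g(y)$. The reproducing kernel of $H^\rho$ is $m_\rho$. Recall that $\rho_j=d/2+j+1/2$ and $r=\rho_s$. Constants $C,\delta>0$ may change from line to line.

We use three standard facts, with $\rho>d/2$.

**(K1)** (Aronszajn, 1950.) We have $\mathcal H_k\subset\mathcal H_{k'}$ exactly when $k\lesssim k'$, and the inclusion has norm at most $C$ exactly when $k\preceq C^2k'$. The RKHS of a sum is the sum of the RKHSs, with the infimal norm. Multiplying by a kernel preserves $\preceq$, and $f\otimes f\preceq\|f\|^2_{\mathcal H_k}k$. The space $\mathcal H_{K[X]}$ consists of the functions $\mathbb E[YX(\cdot)]$, and such a function has norm at most $\|Y\|_{L_2}$.

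**(K2)** We have $m_\rho^2\lesssim m_\rho$, and likewise on $\mathbb R^d$. On $\mathbb R^d$ this is the inequality $w*w\le Cw$ for $w(\omega)=(1+|\omega|^2)^{-\rho}$. A partition of unity transfers it to the sphere. In particular, $H^\rho$ is an algebra.

**(K3)** (Runst and Sickel, 1996, Ch. 5.) On the sphere or a bounded smooth domain, $\|F\circ u\|_{H^\rho}\le C\|F\|_{C_b^N}$ for some $N$, uniformly over vector-valued $u$ in a bounded subset of $H^\rho$. Using a cutoff, it suffices that $F$ is smooth near a fixed compact set containing the range of $u$.

**Lemma A.1.** *If $k\lesssim m_\rho$ and $k(x,x)>0$ for all $x$, then $k\,m_\rho\approx m_\rho$.*

*Proof.* The upper bound is (K2). By compactness, finitely many $e_i\in\mathcal H_k$ have no common zero. Each $f\in H^\rho$ equals $\sum_ie_if_i$ with $f_i=e_if/\sum_je_j^2\in H^\rho$. Hence $m_\rho\lesssim(\sum_ie_i\otimes e_i)m_\rho\lesssim k\,m_\rho$. ∎

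**Lemma A.2 (Holzmüller and Schölpple, 2026).** *Let $\theta\sim\mathcal N(0,\tau^2I)$, $j\ge0$ and $\psi\in\mathcal A_j$. Then $K=K[\psi(\theta\cdot\tilde x)]\lesssim m_{\rho_j}$. If $\psi$ has smoothness $j$, then $K\approx m_{\rho_j}$.*

*Proof.* For the kernel $1+K$, this is the NNGP case i) of their main theorem, with $L=2$, $\sigma_w=\sigma_b=\tau$ and $\sigma_i=1$. Removing the constant changes only the eigenvalue of degree zero. This eigenvalue stays positive unless $K=0$, since $K$ is a power series in $(1+x\cdot y)/2\ge0$ with nonnegative coefficients. ∎

## APPENDIX B: LOCAL NORMS

Let $A=\{v\in\mathbb R^d:1<|v|<4\}$ and $0<\varepsilon\le1/4$. Let $\kappa_\rho$ be the reproducing kernel of $H^\rho(\mathbb R^d)$, restricted to $A$. The RKHS $X_\varepsilon$ of $\kappa_{r+1}+\varepsilon\kappa_r$ has the norm
$$\|u\|_{X_\varepsilon}^2=\min_{u=u_1+u_2}\ \|u_1\|^2_{H^{r+1}(A)}+\varepsilon^{-1}\|u_2\|^2_{H^r(A)}.$$
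Using two orders avoids a logarithmic loss in Theorem C.4.

For $p\in\mathbb S^d$, put $\pi_p(v)=\exp_p(\varepsilon v)$ and $\|f\|_{p,\varepsilon}=\|f\circ\pi_p\|_{X_\varepsilon}$. Let $e_v\in X_\varepsilon$ represent evaluation at $v$. If a function on $A\times A$ has the form $K(v,v')=\langle Te_{v'},e_v\rangle$ with $T$ bounded, put $\|K\|_{\rm op}=\|T\|$.

**Lemma B.1 (Rules for local norms).** *The following hold uniformly in $p$ and $\varepsilon$.*

(a) *$\|1\|_{X_\varepsilon}\le C$, $\|uw\|_{X_\varepsilon}\le C\|u\|_{X_\varepsilon}\|w\|_{X_\varepsilon}$ and $\|KK'\|_{\rm op}\le C\|K\|_{\rm op}\|K'\|_{\rm op}$.*

(b) *(K3) holds with $X_\varepsilon$ in place of $H^\rho$.*

(c) *$\|f-f(p)\|_{p,\varepsilon}\le C\varepsilon\|f\|_{H^r}$.*

(d) *Suppose $f=F_1+F_2$ on the geodesic ball of radius $4\varepsilon$ around $p$, with $f(p)=0$ and $\nabla f(p)=0$. Then $\|f\|_{p,\varepsilon}\le C\varepsilon^2\|F_1\|_{H^{r+1}}+C\varepsilon\|F_2\|_{H^r}$.*

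*Proof.* (a) The first bound holds since $1\in H^{r+1}(A)$. By (K2) and $\kappa_{r+1}\preceq\kappa_r$, we have $(\kappa_{r+1}+\varepsilon\kappa_r)^2\preceq C(\kappa_{r+1}+\varepsilon\kappa_r)$. So $e_v\mapsto e_v\otimes e_v$ extends to a uniformly bounded operator $J$ into the Hilbert tensor product. Now $uw=J^*(u\otimes w)$, and $KK'$ corresponds to $J^*(T\otimes T')J$.

(b) For the optimal decomposition $u=u_1+u_2$, write
$$F(u)=F(u_1)+u_2\cdot\int_0^1\nabla F(u_1+\tau u_2)\,d\tau.$$
By (K2) and (K3), the first term is $O(1)$ in $H^{r+1}(A)$ and the second is $O(\sqrt\varepsilon)$ in $H^r(A)$.

(c), (d) Let $\rho\in\{r,r+1\}$ and write $\rho-d/2=k+1/2$, where $k\ge1$ is an integer. Extend $f\circ\exp_p$ from the unit ball to $u\in H^\rho(\mathbb R^d)$. The homogeneous $H^\rho$ seminorm of $w=u(\varepsilon\,\cdot)$ is at most $M=C\varepsilon^{k+1/2}\|f\|_{H^\rho}$.

Split $w$ at frequency one. The high-frequency part has $H^\rho$ norm $O(M)$, so its Taylor coefficients of order at most $k$ are $O(M)$. By Cauchy–Schwarz in frequency, the derivatives of the low-frequency part of any fixed order above $k$ are uniformly $O(M)$. So $w$ differs from its Taylor polynomial of degree $k$ at $0$ by $O(M)$ in $H^\rho(A)$.

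The Taylor term of degree $i$ is $O(\varepsilon^i\|f\|_{H^\rho})$. Hence $w$ minus its affine part is $O(\varepsilon^{3/2}\|f\|_{H^r})$ in $H^r(A)$, and $O(\varepsilon^2\|f\|_{H^{r+1}})$ in $H^{r+1}(A)$. This gives (c). It also gives (d), where the affine parts of $F_1$ and $F_2$ cancel. ∎

## APPENDIX C: ACTIVATIONS OF RANDOM FIELDS

### C.1 Regular kernels

**Definition C.1.** For a kernel $k$, let $D_k(x,p)=k(x,x)+k(p,p)-2k(x,p)$. We call $k$ *regular* if:

- (R1) $k\approx m_r$.
- (R2) The function $x\mapsto k(x,x)$ is in $H^r$.
- (R3) $\|D_k(\cdot,p)\|_{p,\varepsilon}\le C\varepsilon^2$ for all $p$ and $\varepsilon$.

Adding $\pm f\otimes f$ with $f\in H^r$ preserves (R2) and (R3), because $D_k$ changes by $\pm(f-f(p))^2$ and Lemma B.1 applies.

**Proposition C.2 (Powers of a correlation).** *Let $k$ be regular, $\sigma(x)=k(x,x)^{1/2}$ and $c=k/(\sigma\otimes\sigma)$. For $n\ge1$ put $\varepsilon=\varepsilon_n=1/(4\sqrt n)$. Then $c^n\preceq Cq_n$ with $C$ independent of $n$, where $q_n$ is the dot-product kernel whose eigenvalue in degree $l$ is*
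$$\varepsilon^d\big[(1+\varepsilon l)^{-2r-2}+\varepsilon(1+\varepsilon l)^{-2r}\big].$$

*Proof.* **Step 1: The correlation.** By (R1), (R2) and (K3), both $\sigma$ and $1/\sigma$ are in $H^r$. Hence $c\approx m_r$. The identity
$$D_k(x,p)=(\sigma(x)-\sigma(p))^2+2\sigma(x)\sigma(p)(1-c(x,p))$$
and Lemma B.1 give $\|1-c(\cdot,p)\|_{p,\varepsilon}\le C\varepsilon^2$.

Test the inequality $c\gtrsim1+x\cdot y$ at two points $p,q$ with coefficients $(1,\pm1)$. This gives $|c(p,q)|\le1-\delta|p-q|^2$. Since $H^r\subset C^1$, the sections $c_p=c(\cdot,p)$ also satisfy $\|c_p-c_q\|_{\mathcal H_c}\le C|p-q|$.

**Step 2: Two patches.** For $x=\pi_p(v)$ and $y=\pi_q(v')$,
$$\begin{aligned}c(x,y)-c(p,q)={}&\langle c_x-c_p,c_y-c_q\rangle+\langle c_x-c_p,c_q-c_p\rangle+\langle c_p-c_q,c_y-c_q\rangle\\&+(c(x,p)-1)+(c(y,q)-1).\end{aligned}$$
By Lemma B.1(c), the operator $S_p:f\mapsto(f-f(p))\circ\pi_p$ from $\mathcal H_c$ to $X_\varepsilon$ has norm $O(\varepsilon)$. The first term above corresponds to $S_pS_q^*$. The second is $S_p(c_q-c_p)\otimes1$, and the third is analogous. With Step 1, the right side has $\|\cdot\|_{\rm op}$ at most $C\varepsilon(|p-q|+\varepsilon)$.

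The binomial theorem, Lemma B.1(a) and $n\varepsilon^2=1/16$ now give
$$\|c^n\circ(\pi_p\times\pi_q)\|_{\rm op}\le C\big(1-\delta|p-q|^2+C\varepsilon(|p-q|+\varepsilon)\big)^n\le C e^{-\delta'|p-q|^2/\varepsilon^2}.\tag{1}$$

**Step 3: All patches.** Let $\Lambda$ be a maximal $\varepsilon/2$-separated subset of the sphere. Define $T_p:\mathcal H_{c^n}\to X_\varepsilon$ by $T_pf=f\circ\pi_p$. It is bounded by (1) with $p=q$, and the left side of (1) equals $\|T_pT_q^*\|$. The row sums of these norms over $\Lambda$ are uniformly bounded. By the Schur test,
$$\sum_{p\in\Lambda}\|f\|_{p,\varepsilon}^2\le C\|f\|^2_{\mathcal H_{c^n}}.\tag{2}$$

Every point of the sphere has geodesic distance between $2\varepsilon$ and $3\varepsilon$ from some $p\in\Lambda$. So there is a partition of unity $(\omega_p)$ subordinate to the sets $\pi_p(A)$, with bounded overlap and with uniform bounds on each derivative of $\omega_p\circ\pi_p$.

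Put $N_\rho(f)=\sum_l(1+\varepsilon l)^{2\rho}\|f_l\|_{L_2}^2$. For $\rho\ge0$,
$$N_\rho\Big(\sum_p\omega_p\,(u_p\circ\pi_p^{-1})\Big)\le C\varepsilon^d\sum_p\|u_p\|^2_{H^\rho(\mathbb R^d)}.$$
For even integers $\rho$, this follows by writing $(1-\varepsilon^2\Delta)^{\rho/2}$ in the charts $\pi_p$. Interpolation gives all other $\rho$.

Apply this to the optimal decompositions of the functions $f\circ\pi_p$. By (2), we obtain $f=F_1+F_2$ with
$$N_{r+1}(F_1)+\varepsilon^{-1}N_r(F_2)\le C\varepsilon^d\|f\|^2_{\mathcal H_{c^n}}.$$
By (K1), this is the claim. ∎

### C.2 Gaussian fields

Let $\mathsf h_n$ be the orthonormal Hermite polynomials for $\mathcal N(0,1)$, and let $\alpha_n(F)$ be the Hermite coefficients of $F$.

**Lemma C.3.** *Let $\psi\in\mathcal A_j$ and $k\ge0$. Uniformly for $\sigma$ in compact subsets of $(0,\infty)$,*
$$|\partial_\sigma^k\,\alpha_n(\psi(\sigma\,\cdot))|\le C(n+1)^{-3/4-j/2}.$$

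*Proof.* Applying $\sigma\partial_\sigma$ replaces $\psi(u)$ by $u\psi'(u)$, which is again in $\mathcal A_j$. So we may take $k=0$. Integration by parts on the two half-lines gives
$$\alpha_n(F)=n^{-1/2}\Big(\alpha_{n-1}(F')+\frac{F(0+)-F(0-)}{\sqrt{2\pi}}\,\mathsf h_{n-1}(0)\Big),$$
and $|\mathsf h_n(0)|\le C(n+1)^{-1/4}$. Iterate $j+2$ times. The first $j$ jumps vanish, and the other two contribute $O(n^{-3/4-j/2})$. The remainder is $O(n^{-1-j/2})$. ∎

**Theorem C.4.** *Let $G$ be a centered Gaussian field with regular covariance. Then $K[\psi(G)]\lesssim m_{\rho_j}$ for $0\le j\le s$ and $\psi\in\mathcal A_j$. Moreover, $K[\varphi(G)]\approx m_r$.*

*Proof.* Let $A_n(x)=\alpha_n(\psi(\sigma(x)\,\cdot))$. Lemma C.3 and (K3) give $\|A_n\|^2_{H^r}\le C(n+1)^{-3/2-j}$. By Mehler's formula and Proposition C.2,
$$K[\psi(G)]=\sum_{n\ge0}(A_n\otimes A_n)\,c^n\lesssim m_r\Big(1+\sum_{n\ge1}n^{-3/2-j}q_n\Big).$$
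Fix a degree $l$ and put $y_n=\varepsilon_n(l+1)$. We have $1+\varepsilon_nl\ge\max\{1,y_n\}$ and $\rho_j\le r$. So the eigenvalue of the last sum in degree $l$ is at most
$$C(l+1)^{-2\rho_j}\sum_{n\ge1}\frac1n\Big(\min\{y_n^{2\rho_j},y_n^{-2}\}+\varepsilon_n\Big)\le C(l+1)^{-2\rho_j}.$$
The last step sums geometric series over dyadic blocks of $n$. Now (K2) gives the upper bound.

For the lower bound, take $\psi=\varphi$ and choose $\delta\le1$ with $c\succeq\delta m_r$ and $c\succeq\delta$. Then
$$K[\varphi(G)]\succeq\Big(\sum_{n\ge1}\delta^nA_n\otimes A_n\Big)m_r.$$
The first factor is $\lesssim m_r$. Its diagonal is positive because $\varphi$ is not constant. Lemma A.1 finishes the proof. ∎

### C.3 Non-Gaussian fields

Let $\zeta$ be a finite-dimensional standard Gaussian vector. The next two propositions establish the following property of a field $h$:
$$K[\varphi(h)]\text{ is regular,}\quad\text{and}\quad K[(1+|\zeta|)\psi(h)]\lesssim m_{\rho_j}\ \text{ for }0\le j\le s,\ \psi\in\mathcal A_j.\tag{3}$$
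Both use that the quadratic forms of $K[\psi(h)]$ are expectations of nonnegative functions of $h$. An inequality between laws therefore implies the same inequality between kernels.

**Proposition C.5 (Higher layers).** *Let $h=G+\sum_{i=1}^m\xi_if_i$. Suppose that $G$ is centered Gaussian with regular covariance $k$ and independent of $\zeta$, that $f_i\in H^r$, and that $\xi$ is a function of $\zeta$ with $|\xi|\le C(1+|\zeta|)$. Then the law of $h$ lies between positive multiples of two centered Gaussian laws with regular covariances, and (3) holds.*

*Proof.* **Step 1: Comparison.** We may take the $f_i$ orthonormal in $\mathcal H_k\cong H^r$. Then $G$ has the law of $G_0+\sum_i\gamma_if_i$, where $\gamma\sim\mathcal N(0,I)$ is independent of a Gaussian field $G_0$ with covariance $k-\sum_if_i\otimes f_i$.

The density of $\gamma+\xi$ at $y$ is at least $C^{-1}e^{-|y|^2}\,\mathbb Ee^{-|\xi|^2}$. For small $\delta$, we also have
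$$\mathbb E\big[(1+|\zeta|)^2e^{-|y-\xi|^2/2}\big]\le e^{-\delta|y|^2/2}\,\mathbb E\big[(1+|\zeta|)^2e^{\delta|\xi|^2}\big]\le Ce^{-\delta|y|^2/2}.$$
So the law of $h$ lies between multiples of the Gaussian laws with covariances
$$k_-=k-\tfrac12\sum_if_i\otimes f_i,\qquad k_+=k+(\delta^{-1}-1)\sum_if_i\otimes f_i.$$
The upper bound remains true with the weight $(1+|\zeta|)^2$.

Both $k_\pm$ are regular, since $k/2\preceq k_\pm\preceq k/\delta$. Theorem C.4 gives the second part of (3), and (R1) for $\Phi=K[\varphi(h)]$. It also gives (R2), because $\Phi(x,x)=\mathbb E[1\cdot\varphi^2(h(x))]$ and $\varphi^2\in\mathcal A_s$.

**Step 2: Condition (R3).** Let $x\in\pi_p(A)$ and $f=(f_i)_i$. Given $\xi$, the pair $(h(p),(h(x)-h(p))/\varepsilon)$ is Gaussian. Its mean is $(\xi\cdot f(p),\ \xi\cdot(f(x)-f(p))/\varepsilon)$, and its covariance is
$$\Sigma(x)=\begin{pmatrix}k(p,p)&(k(x,p)-k(p,p))/\varepsilon\\(k(x,p)-k(p,p))/\varepsilon&D_k(x,p)/\varepsilon^2\end{pmatrix}.$$
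Put $\vartheta(x)=(f(p),(f(x)-f(p))/\varepsilon,\Sigma(x))$. The sections $k(\cdot,p)$ are bounded in $H^r$, so Lemma B.1(c) and (R3) for $k$ give $\|\vartheta\|_{p,\varepsilon}\le C$. Since $k\gtrsim1+x\cdot y$ and $|x-p|\ge\varepsilon/2$, we also have $\Sigma(x)\succeq\delta I$ uniformly.

Now $D_\Phi(x,p)=\varepsilon^2F_\varepsilon(\vartheta(x))$, where $F_\varepsilon$ integrates
$$(u,u')\mapsto\varepsilon^{-2}\big(\varphi(u+\varepsilon u')-\varphi(u)\big)^2$$
against this Gaussian density and then averages over $\xi$. The integrand is at most $Cu'^2$, and $\xi$ has all moments. Differentiating the density therefore bounds each derivative of $F_\varepsilon$, uniformly in $\varepsilon$, on compact parameter sets with $\Sigma\succ0$. Lemma B.1(b) gives (R3). ∎

**Proposition C.6 (First layer).** *Let $\theta\in\mathbb R^{d+2}$ be a function of $\zeta$ with $|\theta|\le C(1+|\zeta|)$. Suppose that for all Borel sets $S$,*
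$$\mathbb E\big[e^{\delta|\zeta|^2}\mathbb 1_{\theta\in S}\big]\le C\operatorname{vol}(S),\qquad\mathbb P\big(\theta\in S,\ |\zeta|\le C(1+|\theta|)\big)\ge\int_Se^{-C(1+|y|^2)}dy.\tag{4}$$
*Then the law of $\theta$ lies between positive multiples of two isotropic centered Gaussian laws. The field $h(x)=\theta\cdot\tilde x$ satisfies (3) and $K[\varphi'(h)]\approx m_{r-1}$.*

*Proof.* For small $\delta'$ we have $(1+|\zeta|)^2e^{\delta'|\theta|^2}\le Ce^{\delta|\zeta|^2}$. So (4) gives the comparison, including the weight in the upper bound. Lemma A.2 yields the kernel bounds, now for every $j\ge0$. Condition (R2) follows as before.

For (R3) we may assume $\varphi(0)=0$, since constants do not affect $D_\Phi$. Then $\varphi^2\in\mathcal A_{s+1}$. Write $\varphi(u)=\lambda u_+^s+\varphi_1(u)$ with $\varphi_1\in\mathcal A_{s+1}$, and put $Y=\varphi(h(p))$. We have
$$D_\Phi(x,p)=\mathbb EY^2+\mathbb E\varphi^2(h(x))-2\,\mathbb E[Y\varphi_1(h(x))]-2\lambda\,\mathbb E[Yh(x)_+^s].$$
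The first three terms are bounded in $H^{r+1}$, uniformly in $p$. Split the last term along the event $N=\{|h(p)|\le4\varepsilon|\theta|\}$.

Outside $N$, the field $h$ has constant sign on the ball of radius $4\varepsilon$ around $p$. On this ball, that part is a polynomial in $x$ of degree at most $s$ with bounded coefficients. The part from $N$ has $H^r$ norm at most $C\|Y\mathbb 1_N\|_{L_2}\le C\varepsilon$.

Finally, $D_\Phi(\cdot,p)$ is $C^1$, nonnegative and zero at $p$, so its gradient vanishes there. Lemma B.1(d) gives (R3). ∎

## APPENDIX D: TRAINED KERNELS

### D.1 Conditioning on the past

Delete from each $B_t$ the points with $\chi_t(x)=0$. Define the finite-dimensional spaces
$$P_t^\ell=\operatorname{span}\{\varphi(h_\tau^\ell(x))\},\qquad Q_t^\ell=\operatorname{span}\{g_\tau^\ell(x)\}\qquad(\tau<t,\ x\in B_\tau).$$
We write $\Pi_P$ and $\Pi_Q$ for the orthogonal projections onto them, in the layer at hand.

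Consider the span of the initial parameters in $L_2(\Omega_\ell)$, of $U_\ell P_t^{\ell-1}$ and of $V_{\ell+1}Q_t^{\ell+1}$, omitting terms that do not exist. Let $\zeta_t^\ell$ be an orthonormal basis of it. This is a standard Gaussian vector. Call a variable on $\Omega_\ell$ *past* at time $t$ if it is a measurable function of $\zeta_t^\ell$ bounded by $C(1+|\zeta_t^\ell|)$.

Define the centered Gaussian fields
$$G_t^\ell=\sigma_wU_\ell(1-\Pi_P)\varphi(h_t^{\ell-1}),\qquad\tilde G_t^\ell=\sigma_wV_{\ell+1}(1-\Pi_Q)g_t^{\ell+1},$$
with $G_t^1=0$ and $\tilde G_t^{L-1}=0$. By orthogonality, $\zeta_t^\ell$, $G_t^\ell$ and $\tilde G_t^\ell$ are independent.

**Lemma D.1.** *The following holds for every Lipschitz activation with bounded $\varphi'$.*

(a) *The components of $\theta_t$, the variables $a_t$ and $b_t^\ell$, and all elements of $P_t^\ell$ and $Q_t^\ell$ are past at time $t$.*

(b) *For $\ell\ge2$, $\ h_t^\ell(x)=G_t^\ell(x)+T\varphi(h_t^{\ell-1}(x))+b_t^\ell$.*

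(c) *For $\ell\le L-2$, with the convention $0/0=0$,*
$$z_t^\ell(x)=\tilde G_t^\ell(x)+\tilde Tg_t^{\ell+1}(x)+\beta(x)(1-\Pi_P)\varphi(h_t^\ell(x)),\qquad\beta(x)=\sigma_w^2\,\frac{\mathbb E[g_t^{\ell+1}(x)G_t^{\ell+1}(x)]}{\mathbb E[G_t^{\ell+1}(x)^2]}.$$

*Here $T$ and $\tilde T$ are bounded finite-rank operators that do not depend on $x$, and their ranges consist of past variables.*

*Proof.* Statement (a) holds at time $0$. Assume it at time $t$.

We prove (b) by ascending induction on $\ell$. The variable $X=\varphi(h_t^{\ell-1}(x))$ is a function of $\zeta_t^{\ell-1}$ and $G_t^{\ell-1}(x)$. If $Y\perp Q_t^\ell$, then $V_\ell Y$ is centered and independent of these. Hence $V_\ell^*X\in Q_t^\ell$, and we can take
$$T=\sigma_wU_\ell\Pi_P+\sigma_w\Pi_QV_\ell^*+(W_t^\ell-W_0^\ell).$$

We prove (c) by descending induction. The variable $g=g_t^{\ell+1}(x)$ is a function of $\zeta_t^{\ell+1}$, $G_t^{\ell+1}(x)$ and $\tilde G_t^{\ell+1}(x)$. The same argument shows that $(1-\Pi_P)U_{\ell+1}^*g$ is a multiple of $(1-\Pi_P)\varphi(h_t^\ell(x))$. Taking the inner product with the latter gives the formula for $\beta$. We take
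$$\tilde T=\sigma_wV_{\ell+1}\Pi_Q+\sigma_w\Pi_PU_{\ell+1}^*+(W_t^{\ell+1}-W_0^{\ell+1})^*.$$

For $x\in B_t$, the variables $G_t^\ell(x)$ and $\tilde G_t^\ell(x)$ are linear in $\zeta_{t+1}^\ell$. Since $\varphi$ is Lipschitz and $\varphi'$ is bounded, (b) and (c) give (a) at time $t+1$. ∎

### D.2 Proof of Theorem 4

We prove the theorem by induction on $t$, together with three statements:

- (I1) The pair $(\theta_t,\zeta_t^1)$ satisfies (4).
- (I2) No nonzero element of $P_t^1$ is a function of $\theta_t$.
- (I3) For $\ell\ge2$, no nonzero element of $P_t^\ell$ is a function of $\zeta_0^\ell$.

All three hold at $t=0$. Assume them at time $t$. We drop the index $t$ in Steps 1–3.

**Step 1: Forward pass.** Let $S^\ell$ be the closed span of the variables $\varphi(h^\ell(x))$, $x\in\mathbb S^d$. We show by ascending induction that $(h^\ell,\zeta^\ell)$ satisfies (3) and that $S^\ell\cap P^\ell=\{0\}$. For $\ell=1$, this follows from Proposition C.6 and (I2).

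Let $\ell\ge2$. The space $P^{\ell-1}$ is finite-dimensional and meets $S^{\ell-1}$ only in $0$, so $1-\Pi_P$ is bounded below on $S^{\ell-1}$. Hence $K[G^\ell]\approx\Phi^{\ell-1}\approx m_r$. The difference $\sigma_w^2\Phi^{\ell-1}-K[G^\ell]$ is a finite sum of terms $f\otimes f$ with $f\in H^r$, so $K[G^\ell]$ is regular. By Lemma D.1(b) and (K1),
$$h^\ell=G^\ell+\sum_i\xi_if_i,\qquad\xi_i\text{ past},\quad f_i\in H^r.\tag{5}$$
Proposition C.5 gives (3). Since $m_r$ is strictly positive definite, we also obtain:
$$\text{Given }\zeta^\ell,\text{ the values of }h^\ell\text{ at distinct points have a positive joint density.}\tag{6}$$

Now let $X\in S^\ell\cap P^\ell$. Then $X=F(h^\ell)$ for a measurable $F$, and $X$ is also a function of $\zeta^\ell$. By (5) and the Cameron–Martin theorem, the conditional law of $h^\ell$ given $\zeta^\ell$ is equivalent to the law of $G^\ell$. So for almost every value of $\zeta^\ell$, the function $F$ equals $X(\zeta^\ell)$ almost everywhere with respect to this one fixed law. Thus $X$ is constant, and (I3) gives $X=0$.

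In particular, $\Phi^\ell\approx m_r$ for all $\ell$.

**Step 2: Upper bound for the NTK.** We show by descending induction that
$$g^\ell(x)=\varphi'(h^\ell(x))\,\tilde G^\ell(x)+\sum_ie_i(x)\,\xi_i'\,\psi_i(h^\ell(x))\qquad\text{and}\qquad\Gamma^\ell\lesssim m_{r-1}.\tag{7}$$
Here the sum is finite, $e_i\in H^{r-1}$, the $\xi'_i$ are past, and $\psi_i\in\{\varphi',\varphi\varphi'\}\subset\mathcal A_{s-1}$. For $\ell=L-1$ we have $g^\ell=a\varphi'(h^\ell)$, and (3) applies.

Assume (7) in layer $\ell+1$. We first check that $\beta\in H^{r-1}$. Its denominator is positive and in $H^r$, by regularity of $K[G^{\ell+1}]$. In its numerator, insert (7) and express $G^{\ell+1}$ through (5). The term with $\tilde G^{\ell+1}$ has mean zero. Every other term is an $H^{r-1}$ function times $\mathbb E[Y\psi(h^{\ell+1}(x))]$, for some $Y\in L_2$ and $\psi\in\mathcal A_{s-1}$. These terms lie in $H^{r-1}$ by (3).

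Lemma D.1(c) and (K1) now give the form (7) in layer $\ell$. By independence, its first term has kernel
$$K[\varphi'(h^\ell)]\,K[\tilde G^\ell]\lesssim m_{r-1}\Gamma^{\ell+1}\lesssim m_{r-1}.$$
The other terms have kernels $\lesssim m_{r-1}$ by (3) and (K2). Since $K[X+X']\preceq2K[X]+2K[X']$, this proves (7). By (K2), $\Theta\lesssim m_{r-1}$.

**Step 3: Lower bound for the NTK.** We claim that for $\ell\ge2$ and distinct points $x_i$, the sum $\sum_i\lambda_ig^\ell(x_i)$ is a function of $\zeta^\ell$ only if $\lambda=0$. Since $Q^\ell$ consists of past variables, the claim in layer $\ell$ implies that $K[\tilde G^{\ell-1}]$ is strictly positive definite.

Start with $\ell=L-1\ge2$. We have $a-a_0\in P^{L-1}$, so (I3) shows that $a$ is not almost surely zero. On $\{a\ne0\}$, (6) forces $\sum_i\lambda_i\varphi'(u_i)$ to be constant for almost all $u$. As $\varphi'$ is not constant, $\lambda=0$.

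For smaller $\ell$, condition on $\zeta^\ell$ and $G^\ell$ in (7). The conditional variance must vanish, and $K[\tilde G^\ell]$ is strictly positive definite. So $\lambda_i\varphi'(h^\ell(x_i))=0$ almost surely for each $i$. By (6), $\lambda=0$.

In particular, $K[\tilde G^1]$ is strictly positive definite. The first term in (7) is uncorrelated with the rest. Proposition C.6 and Lemma A.1 therefore give
$$\Theta\succeq\Gamma^1\succeq K[\varphi'(h^1)]\,K[\tilde G^1]\approx m_{r-1}.$$
This proves the theorem at time $t$. It remains to prove (I1)–(I3) at time $t+1$. We may assume $B_t\ne\emptyset$.

**Step 4: The first bound in (I1).** Write $\zeta=\zeta_t^1$. By Step 3, $(\tilde G_t^1(x))_{x\in B_t}=M\zeta'$, where $M$ is invertible and $\zeta'$ is standard Gaussian and independent of $\zeta$. We can take $\zeta_{t+1}^1=(\zeta,\zeta')$. In the first layer, all other terms in Lemma D.1(c) are past. So for a vector $\xi$ of past variables,
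$$\theta_{t+1}=\theta_t+N_{\theta_t}(\zeta'+\xi),\qquad N_\theta w=\sum_{x\in B_t}\chi_t(x)\,\varphi'(\theta\cdot\tilde x)\,(Mw)_x\,\tilde x .$$
The range of $N_\theta$ is $E_J=\operatorname{span}\{\tilde x:x\in J\}$, where $J=\{x\in B_t:\varphi'(\theta\cdot\tilde x)\ne0\}$. By Assumption 3, for almost every $\theta$ its nonzero singular values lie in $[e^{-C(1+|\theta|)},C]$.

Let $\operatorname{vol}_J$ be Lebesgue measure on $E_J$, or the unit mass at $0$ if $J=\emptyset$. Let $\delta'=\min\{\delta/2,1/4\}$, with $\delta$ from (I1). Weighting by $e^{\delta'|\zeta'|^2}$ turns the law of $\zeta'$ into a multiple of another Gaussian law. Hence
$$\begin{aligned}\mathbb E\big[e^{\delta'(|\zeta|^2+|\zeta'|^2)}\mathbb 1_{\theta_{t+1}\in S}\big]&\le C\sum_J\mathbb E\big[e^{\delta'|\zeta|^2+C|\theta_t|}\operatorname{vol}_J(S-\theta_t)\big]\\&\le C\sum_J\int e^{-|\theta|}\operatorname{vol}_J(S-\theta)\,d\theta\ \le\ C\operatorname{vol}(S).\end{aligned}$$
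The second step uses $e^{\delta'|\zeta|^2+C|\theta_t|}\le C'e^{\delta|\zeta|^2-|\theta_t|}$ and (I1). The third is Fubini's theorem.

**Step 5: The second bound in (I1).** Put $E=E_{B_t}$. Let $O$ be the open set of all $\theta$ with $\theta\cdot\tilde x\ne0$ and $\varphi'(\theta\cdot\tilde x)\ne0$ for every $x\in B_t$. For each $y\in\mathbb R^{d+2}$ there is a ball $D_y\subset E$ of volume at least $e^{-C(1+|y|)}$ such that, for almost all $v\in D_y$,
$$y-v\in O\qquad\text{and}\qquad|v|+|N_{y-v}^+v|\le C(1+|y|).\tag{8}$$
Here $N^+$ is the pseudoinverse. To construct $D_y$, take $R$ large and use the last part of Assumption 3.

- If $\varphi'$ has no zeros, use the ball of radius $e^{-R(1+|y|)}$ around $0$.
- If $|\varphi'|$ is bounded below on $(u_*,\infty)$, let $e$ be the projection of $(0,\dots,0,1)$ onto $E$. Then $e\cdot\tilde x=1$ for $x\in B_t$. Use the unit ball around $-R(1+|y|)e$, on which all $(y-v)\cdot\tilde x$ exceed $\max\{u_*,0\}$.

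Condition on $\zeta$ with $\theta_t\in O$. The increment $v=\theta_{t+1}-\theta_t$ has density at least $C^{-1}\exp(-|N_{\theta_t}^+v|^2-|\xi|^2)$ on $E$. The component of $\zeta'$ in $\ker N_{\theta_t}$ is independent of $v$, and has norm at most one with probability at least $C^{-1}$. In that case $|\zeta'|\le1+|N_{\theta_t}^+v|+|\xi|$.

Restrict further to $|\zeta|\le C(1+|\theta_t|)$ and $v\in D_{\theta_{t+1}}$. By (8), all of $|\theta_t|$, $|\xi|$ and $|\zeta_{t+1}^1|$ are then at most $C(1+|\theta_{t+1}|)$. Using (I1) and substituting $y=\theta_t+v$, we get
$$\mathbb P\big(\theta_{t+1}\in S,\ |\zeta_{t+1}^1|\le C(1+|\theta_{t+1}|)\big)\ge\int_S\int_{D_y}e^{-C(1+|y|^2)}\,dv\,dy\ge\int_Se^{-C'(1+|y|^2)}dy.$$

**Step 6: Statement (I2).** Suppose that
$$X=Y+\sum_{x\in B_t}\lambda_x\varphi(\theta_t\cdot\tilde x)=F(\theta_{t+1}),\qquad Y\in P_t^1.$$
The left side is a function of $\zeta$. Given $\zeta$ with $\theta_t\in O$, the vector $\theta_{t+1}$ has a positive density on $\theta_t+E$. Since $\theta_t$ has a positive density, $F$ is almost everywhere constant on $\theta+E$ for almost every $\theta\in O$.

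The set $O$ is open and, by (8), meets every translate of $E$. Hence $F(\theta)=F_0(\theta^\perp)$ almost everywhere, where $\theta^\perp$ is the projection onto $E^\perp$. Since $\theta_{t+1}$ has a density and $\theta_{t+1}^\perp=\theta_t^\perp$, we obtain $X=F_0(\theta_t^\perp)$. So $Y$ is a function of $\theta_t$, and $Y=0$ by (I2).

Now $\sum_x\lambda_x\varphi(\theta\cdot\tilde x)=F_0(\theta^\perp)$ almost everywhere. The left side does not depend on $\theta^\perp$, so it is constant. The hyperplanes $\tilde x^\perp$ are distinct. At a generic point of $\tilde x^\perp$, the $s$-th normal derivative of the left side jumps by a nonzero multiple of $\lambda_x$. Thus $\lambda=0$ and $X=0$.

**Step 7: Statement (I3).** Let $Y\in P_t^\ell$, and suppose that $Y+\sum_{x\in B_t}\lambda_x\varphi(h_t^\ell(x))$ is a function of $\zeta_0^\ell$. Then the sum over $B_t$ is a function of $\zeta_t^\ell$, so $\lambda=0$ by (6). Now (I3) at time $t$ gives $Y=0$. This completes the induction. ∎

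### D.3 Proof of Theorem 9

The comparison of laws follows from Propositions C.5 and C.6, whose hypotheses were verified above.

By (5), it suffices to prove the statement on paths for $G=G_t^\ell$. This field has a continuous version, since $D_{K[G]}(x,y)\le C|x-y|^2$. Its spherical harmonic coefficients of degree $l$ have variances comparable to $(l+1)^{-2r}$. So $\mathbb E\|G\|_{H^\rho}^2$ is comparable to $\sum_l(l+1)^{d-1+2\rho-2r}$, which is finite exactly when $\rho<s+1/2$.

Otherwise, let $Z_N$ be the part of $\|G\|_{H^\rho}^2$ of degree at most $N$. Diagonalizing this Gaussian quadratic form gives $\mathbb Ee^{-Z_N}\le(1+2\,\mathbb EZ_N)^{-1/2}\to0$. Hence $\|G\|_{H^\rho}=\infty$ almost surely. ∎

## APPENDIX E: INFINITELY SMOOTH ACTIVATIONS

We prove Theorem 5. Each listed activation satisfies, for some $\alpha\ge1/2$,
$$\|\varphi^{(k)}\|_\infty\le C^kk!^\alpha\ \text{ for all }k\ge1,\qquad|\varphi^{(k)}(0)|\ge C^{-k}k!^\alpha\ \text{ for infinitely many }k.\tag{9}$$
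For SiLU, softplus, sigmoid and tanh, take $\alpha=1$: the derivative $\varphi'$ is bounded and holomorphic on a strip, and the Taylor series at $0$ has finite radius. For GELU, take $\alpha=1/2$ and use that $\varphi''$ has Fourier transform $(1+\omega^2)e^{-\omega^2/2}$.

**Step 1: The initial kernels.** At $t=0$, Lemma D.1 gives $\beta=0$ and $z_0^\ell=\tilde G_0^\ell$ for $\ell\le L-2$. So $\Gamma_0^\ell$ is a positive multiple of $\prod_{i\ge\ell}K[\varphi'(h_0^i)]$, and $\Theta_0(x,y)=\kappa(x\cdot y)$ is the usual NTK.

The function $\kappa$ is built by sums, products and compositions from affine maps and maps $q\mapsto\mathbb E[\psi(u)\psi(u')]$. Here $\psi\in\{\varphi,\varphi'\}$, and $u,u'$ are centered Gaussians with a fixed variance and covariance $q$. The $k$-th derivative of such a map is $\mathbb E[\psi^{(k)}(u)\psi^{(k)}(u')]$. Gevrey classes of order $2\alpha\ge1$ are closed under these operations, so (9) gives
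$$\kappa^{(k)}(1)\le C_1^{k+1}k!^{2\alpha}.\tag{10}$$
The same bound holds for $\Phi_0^1$.

**Step 2: One step widens the weight distribution.** Since $\varphi$ is not a polynomial and $\sigma_b>0$, all coefficients of $\Phi_0^1$ as a power series in $x\cdot y$ are positive. So $\Phi_0^1$ is strictly positive definite. By induction, $h_0^\ell$ has positive joint densities at distinct points for $\ell\ge2$. Hence $\Gamma_0^2$ is strictly positive definite, and $(z_0^1(x))_{x\in B_0}$ is a nondegenerate centered Gaussian vector independent of $\theta_0$.

Choose a ball of values of $\theta_0$ on which all $|\varphi'(\theta_0\cdot\tilde x)|$, $x\in B_0$, are bounded below. Given such a $\theta_0$, the vector $\theta_1$ is Gaussian with mean $\theta_0$. By the spanning hypothesis, its covariance lies between $2\delta\eta_0^2I$ and $C\eta_0^2I$. So the law of $\theta_1$ dominates a positive multiple of $\mathcal N(0,\tau^2I)$ with $\tau^2=\delta\eta_0^2$.

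Let $\kappa_\tau(x\cdot y)$ be the first-layer feature kernel under this Gaussian law. Then $\Phi_1^1\gtrsim\kappa_\tau$. For $\tau\ge1$ and $Z\sim\mathcal N(0,1)$,
$$\kappa_\tau^{(k)}(1)=\tau^{2k}\,\mathbb E\big[\varphi^{(k)}(\sqrt2\tau Z)^2\big]\ge\delta'\tau^{2k-1}\int_{-1}^1(\varphi^{(k)})^2.$$
We have $\varphi^{(k)}(0)^2\le C\int_{-1}^1\big[(\varphi^{(k)})^2+(\varphi^{(k+1)})^2\big]$. So (9) gives, for infinitely many $k$,
$$\kappa_\tau^{(k)}(1)\ge\tau^{2k-1}C_2^{-k}k!^{2\alpha}.\tag{11}$$
The constants $C_1$ and $C_2$ do not depend on $\eta_0$.

**Step 3: The kernel $\Gamma_1^2$ is nonzero.** Fix $x$ and use Lemma D.1 at $t=1$. By Step 2, $\varphi(h_1^1(x))$ is not a function of $\theta_0$, so it is not in $P_1^1$. Hence $G_1^2(x)\ne0$, and $\varphi(h_1^2(x))$ is not past. Repeating this gives $G_1^\ell(x)\ne0$ for all $\ell\ge2$.

Also $a_1\ne0$, because $a_1-a_0$ is independent of $a_0$. The claim in Step 3 of Appendix D.2, applied to the single point $x$, uses only these facts and that $\varphi'$ is not constant. It gives $g_1^2(x)\ne0$. The kernel $\Gamma_1^2$ is continuous, since $\varphi'$ is bounded and continuous.

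**Step 4: Conclusion.** Suppose that $\Theta_1\lesssim\Theta_0$. Since $\Theta_1\succeq\Gamma_1^2\Phi_1^1$, we get $\Gamma_1^2\kappa_\tau\lesssim\kappa$. Average this inequality over the orthogonal group. The average of $\Gamma_1^2$ is a nonzero dot-product kernel, so it dominates a multiple of $p(x\cdot y)$ for some Gegenbauer polynomial $p$ with $p(1)=1$. Thus $C\kappa-p\kappa_\tau$ is a positive semidefinite dot-product kernel that is smooth on $[-1,1]$.

Such a kernel is a rapidly converging nonnegative combination of Gegenbauer polynomials. All derivatives of these polynomials at $1$ are nonnegative. With the Leibniz rule, we obtain
$$C\kappa^{(k)}(1)\ge(p\kappa_\tau)^{(k)}(1)\ge\kappa_\tau^{(k)}(1)\qquad\text{for all }k.$$
This contradicts (10) and (11) once $\tau^2>C_1C_2$. The same argument with $p=1$ excludes $\Phi_1^1\lesssim\Phi_0^1$. By (K1), the theorem follows. ∎

## APPENDIX F: CONVERGENCE OF FINITE NETWORKS

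We prove Proposition 2. Expand $W_t^\ell$ as $W_0^\ell$ plus its rank-one updates. The width-$n$ computation then consists of multiplications by $W_0^\ell$ and its transpose, coordinatewise maps, and finitely many scalars. These scalars are empirical inner products and the $\chi_t(x)$. Replace each scalar by its infinite-width value, and mark the resulting vectors with a hat.

The hatted computation is a NETSOR$^\top$ program with polynomially bounded nonlinearities. By Theorem 2.10 of Yang (2020), the empirical average of any polynomially bounded function of its vectors converges almost surely to the expectation under the limit variables of the program.

These limit variables are defined as follows (Yang, 2020, Box 1 and Remark 2.12). A product $W_0X$ has a Gaussian part, with covariances $\sigma_w^2\mathbb E[XX']$, and a correction $\sum_i(\Sigma^+v)_iY_i$. The $Y_i$ are the earlier arguments of $W_0^\top$, $\Sigma$ is their Gram matrix, and $v_i$ is the expectation of $X$ times the Gaussian part of $W_0^\top Y_i$. Gaussian parts belonging to different matrices, or to a matrix and its transpose, are independent. The two terms are exactly $\sigma_wUX$ and $\sigma_wV^*X$, and transposes are symmetric. So the limit variables are those of Section 2.

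It remains to show, by induction along the computation, that almost surely $\|v-\hat v\|_{L_2}\to0$ for every vector $v$. The operator norms of the $W_0^\ell$ are almost surely bounded in $n$, $\varphi$ is Lipschitz, and the loss derivatives are continuous. This handles every operation except $g=\varphi'(h)z$. There,
$$\|g-\hat g\|_{L_2}\le C\|z-\hat z\|_{L_2}+\|\varphi'(h)-\varphi'(\hat h)\|_{L_4}\|\hat z\|_{L_4}.$$
The last factor stays bounded. The limit law of $\hat h$ gives no mass to discontinuities of $\varphi'$; under Assumption 3, this follows from Theorem 9. Since $h-\hat h\to0$ in empirical measure, so does $\varphi'(h)-\varphi'(\hat h)$. As $\varphi'$ is bounded, the $L_4$ norm tends to zero. ∎
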